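\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\nH}[1]{\lVert #1\rVert_H}
\newcommand{\nV}[1]{\lVert #1\rVert_V}

\title{A Short Proof of the Continuity of a Logarithmic Cost Functional for the Stochastic Navier--Stokes Equation in 2D}
\author{Claude}
\date{Autonomous unpublished manuscript}

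\begin{document}
\maketitle

\begin{abstract}
We give a short proof of U\u{g}urlu's theorem that the cost
$J(\phi)=\E\sup_{t\le T}\varphi(\cL[t,u_\phi(t),\phi(t,u_\phi(t))])$, with $\cL$ Lipschitz, $\varphi(x)=(\log(1+x))^{1-\epsilon}$ and $0<\epsilon<1$, is continuous in the feedback control $\phi$. Here $u_\phi$ solves the stochastic Navier--Stokes equation in a smooth bounded planar domain with no-slip boundary condition and initial datum in $L^4(\Omega;H)\cap L^2(\Omega;V)$. The noise and the controls satisfy uniform Lipschitz and linear growth bounds. The proof consists of two applications of one elementary maximal inequality, and it yields an explicit modulus of continuity.
\end{abstract}

\section{Introduction}

Let $\cO\subset\mathbb{R}^2$ be a bounded domain with smooth boundary. This paper concerns the controlled stochastic Navier--Stokes equation (SNSE)
\begin{equation}\label{snse}
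\begin{aligned}
du+\big(u\cdot\nabla u+\nabla p-\nu\Delta u\big)\,dt&=\phi(t,u)\,dt+g(t,u)\,d\cW,\\
\nabla\cdot u=0,\qquad u|_{\partial\cO}&=0,\qquad u(0)=u_0 .
\end{aligned}
\end{equation}
The unknowns are the velocity $u=u_\phi$ and the pressure $p$. The viscosity $\nu$ is positive, $\phi$ is a feedback control, and $\cW$ is a cylindrical Brownian motion. We work with pathwise solutions, which live on a prescribed probability space and are continuous in $H^1$; their theory was developed by Glatt-Holtz and Ziane \cite{GZ}. Under the no-slip condition the nonlinear term does not drop out of the $H^1$ balance, which makes moments of the $H^1$ norm hard to bound. Kukavica and Vicol \cite{KV} bounded a doubly logarithmic moment, and Kukavica, U\u{g}urlu and Ziane \cite{KUZ} a logarithmic one.

Optimal feedback controls for the SNSE with a time-integrated cost were obtained by Lisei \cite{Li}. Her method was extended to equations with locally monotone coefficients in \cite{CMF,Z}. U\u{g}urlu \cite[Theorem~3.2]{U} treated a cost that involves the supremum in time of the $H^1$ norm, and proved that it is continuous under almost sure operator-norm convergence of linear feedbacks. His proof, the only one we know, starts from an $L^2(0,T;H^1)$ convergence theorem of Breckner and derives Cauchy and small-time estimates over families of stopping times. It then extracts a convergent subsequence by an abstract lemma of \cite{GZ}, identifies the limit by weak convergence, and removes the stopping times. The last step uses the moment bound of \cite{KUZ}.

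We instead compare two solutions directly on all of $[0,T]$. One maximal inequality (Lemma~\ref{max}) is applied to a Lyapunov function, which shows that solutions are rarely large. It is then applied to the difference of two solutions, which shows that they are close unless one of them is large. These two facts give the theorem. No subsequence or limit equation appears, and neither the Burkholder--Davis--Gundy inequality nor any quoted moment or stability theorem is needed. The analytic inputs are It\^o's formula and the classical bounds on the nonlinear term. Under the assumptions of Section~2, which include those of \cite{U}, the same argument covers nonlinear Lipschitz feedbacks and gives a modulus of continuity.

The ingredients have known origins. Lemma~\ref{max} is the classical maximal inequality of Ville and Lenglart \cite{Le} with an integrating factor, that is, an elementary form of the stochastic Gronwall lemma \cite{Sche,HHM}. The idea of estimating the logarithm of the enstrophy by the dissipation of the fourth power of the $L^2$ norm is from \cite{KUZ}. We combine their two estimates in one Lyapunov function and prove only a tail bound, which suffices. Exponential weights for the difference of two solutions go back to Schmalfuss \cite{Schm}. The closest use of them that we know is by Phuong, Nane and Ulusoy \cite[Theorem~3.2]{PNU}, who prove continuity with respect to boundary controls by absorbing the forcing into such a weight and then truncating it. They work in the energy norm, where polynomial moments are available.

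Section~2 fixes the notation and the assumptions. Section~3 contains the theorem and its complete proof. Section~4 has two supplements: the existence of the solution $u_\phi$, which the definition of the cost presupposes, and the endpoint $\epsilon=0$.

\section{Functional Setting}

We fix a horizon $T>0$ and a constant $K>0$.

\subsection{Deterministic Framework}

Let $H$ and $V$ be the closures of $\{u\in C_0^\infty(\cO)^2:\nabla\cdot u=0\}$ in $L^2$ and in $H^1$. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product and set $\nH{u}=\lVert u\rVert_{L^2}$ and $\nV{u}=\lVert\nabla u\rVert_{L^2}$. Poincar\'e's inequality $\nH{u}\le C\nV{u}$ is used without comment, and $\cL(V)$ denotes the bounded linear operators on $V$. With $P_H$ the orthogonal projection onto $H$, put
\[
A=-P_H\Delta,\qquad \dom(A)=V\cap H^2(\cO)^2,\qquad B(u,v)=P_H(u\cdot\nabla v).
\]
For $u,v\in\dom(A)$ we have $\langle B(u,v),v\rangle=0$. The inequalities of Agmon and Ladyzhenskaya (see \cite{CF}) give, respectively,
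\[
\nH{B(u,v)}\le C\nH{u}^{1/2}\nH{Au}^{1/2}\nV{v},\qquad
\nH{B(u,v)}\le C\nV{u}\nV{v}^{1/2}\nH{Av}^{1/2}.
\]
Let $w=u-v$, so that $B(u,u)-B(v,v)=B(w,u)+B(v,w)$. By Young's inequality $2rs^{3/2}\le\nu s^2+Cr^4$, there is $c_0=c_0(\cO,\nu)$ such that
\begin{align}
2|\langle B(u,u),Au\rangle|&\le\nu\nH{Au}^2+c_0\nH{u}^2\nV{u}^4,\label{B1}\\
2|\langle B(u,u)-B(v,v),Aw\rangle|&\le\nu\nH{Aw}^2+c_0\big(\nV{u}^4+\nV{v}^4\big)\nV{w}^2.\label{B2}
\end{align}

\subsection{Stochastic Framework}

Let $(\Omega,\mathcal{F},(\mathcal{F}_t)_{t\ge0},\Pb)$ satisfy the usual conditions and carry a cylindrical Brownian motion $\cW$ on a separable Hilbert space $U$. The Hilbert--Schmidt operators from $U$ to $Y$ are denoted by $L_2(U,Y)$.

An \emph{It\^o process} is a real adapted process $X(t)=X(0)+\int_0^tb\,ds+M(t)$, where $b$ is progressively measurable with integrable paths and $M$ is a continuous local martingale with $M(0)=0$. We write $\D X=b$ for its drift and $[X]$ for its quadratic variation.

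Suppose that $z$ is adapted with paths in $C([0,T];V)\cap L^2(0,T;\dom(A))$ and that $dz=f\,dt+G\,d\cW$, where $f$ and $G$ are progressively measurable with paths in $L^2(0,T;H)$ and $L^2(0,T;L_2(U,V))$. It\^o's formula (\cite[Theorem~4.2.5]{PR}, localized) says that $\nH{z}^2$ and $\nV{z}^2$ are It\^o processes with
\begin{equation}\label{ito}
\D\nH{z}^2=2\langle f,z\rangle+\lVert G\rVert_{L_2(U,H)}^2,\qquad
\D\nV{z}^2=2\langle f,Az\rangle+\lVert G\rVert_{L_2(U,V)}^2,
\end{equation}
and that $d\big[\lVert z\rVert_Y^2\big]\le4\lVert z\rVert_Y^2\lVert G\rVert_{L_2(U,Y)}^2\,dt$ for $Y=H,V$.

\subsection{Conditions on the Noise}

The coefficient $g\colon[0,T]\times V\to L_2(U,V)$ is continuous. For all $t$, all $x,y\in V$ and $Y=H,V$, it satisfies
\begin{equation}\label{noise}
\lVert g(t,x)\rVert_{L_2(U,Y)}\le K(1+\lVert x\rVert_Y),\qquad
\lVert g(t,x)-g(t,y)\rVert_{L_2(U,V)}\le K\nV{x-y}.
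\end{equation}

\subsection{Notion of Solution}

The initial datum $u_0\in L^4(\Omega;H)\cap L^2(\Omega;V)$ is $\mathcal{F}_0$-measurable. The class $\cU$ of admissible controls consists of the adapted random maps $\phi\colon[0,T]\times V\to V$ that almost surely are continuous and satisfy, for all $t$, all $x,y\in V$ and $Y=H,V$,
\begin{equation}\label{control}
\lVert\phi(t,x)\rVert_Y\le K(1+\lVert x\rVert_Y),\qquad
\nV{\phi(t,x)-\phi(t,y)}\le K\nV{x-y}.
\end{equation}
For $\phi,\psi\in\cU$ we set
\begin{equation}\label{dist}
\rho(\phi,\psi)=\sup_{t\le T,\;x\in V}\frac{\nV{\phi(t,x)-\psi(t,x)}}{1+\nV{x}}\le2K,\qquad
d(\phi,\psi)=\big(\E\,\rho(\phi,\psi)^2\big)^{1/2}.
\end{equation}
The controls of \cite{U} are linear in $x$ and Lipschitz in $(t,x)$, in both $H$ and $V$, with common constants. They therefore lie in $\cU$ for a suitable $K$, and for them
$\rho(\phi,\psi)=\sup_{t\le T}\lVert\phi(t)-\psi(t)\rVert_{\cL(V)}$.

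\begin{Definition}\label{sol}
A \emph{pathwise strong solution} with control $\phi\in\cU$ is an adapted process $u$ with paths in $C([0,T];V)\cap L^2(0,T;\dom(A))$ that satisfies, as an integral identity in $H$,
\begin{equation}\label{eq}
du+\big(\nu Au+B(u,u)\big)\,dt=\phi(t,u)\,dt+g(t,u)\,d\cW,\qquad u(0)=u_0.
\end{equation}
\end{Definition}

There is exactly one such solution (Proposition~\ref{exist}), and we denote it by $u_\phi$.

\section{Main Result}

Let $\cL\colon[0,T]\times V\times H\to[0,\infty)$ satisfy
\begin{equation}\label{lip}
|\cL(t,x_1,y_1)-\cL(t,x_2,y_2)|\le K\big(\nV{x_1-x_2}+\nH{y_1-y_2}\big),
\end{equation}
and let $\varphi(x)=(\log(1+x))^{1-\epsilon}$. Since $\varphi$ is continuous and increasing, it commutes with suprema, and the cost to be minimized can be written as
\begin{equation}\label{cost}
J(\phi)=\E\,\varphi(S_\phi),\qquad S_\phi=\sup_{t\le T}\cL\big(t,u_\phi(t),\phi(t,u_\phi(t))\big).
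\end{equation}

\begin{Remark}
Put $L_0=\sup_{t\le T}\cL(t,0,0)$. If $L_0=\infty$, then \eqref{lip} forces $J\equiv\infty$, and $J(\phi_n)\to J(\phi)$ holds trivially. If $L_0<\infty$, then $S_\phi$ is a Lipschitz function of a random path in $C([0,T];V\times H)$, so it is measurable. The model case is the vorticity cost $\cL(t,x,y)=\lVert\nabla\times x\rVert_{L^2}$, proposed in \cite{U} following \cite{AT}.
\end{Remark}

Below, $C$ denotes constants that depend only on $\cO$, $\nu$, $T$, $K$, $L_0$, $\epsilon$, $\E\nH{u_0}^4$ and $\E\nV{u_0}^2$. They never depend on the controls. The last assertion of the following theorem is \cite[Theorem~3.2]{U}.

\begin{Theorem}\label{main}
Assume the conditions of Section~2 and \eqref{lip}, with $L_0<\infty$ and $0<\epsilon<1$. Then $J$ is finite on $\cU$, and for $\phi,\psi\in\cU$ and $0<\delta<1/e$,
\begin{equation}\label{modulus}
d(\phi,\psi)\le\delta\quad\Longrightarrow\quad|J(\phi)-J(\psi)|\le C\Big(\log\log\frac1\delta\Big)^{-\epsilon}.
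\end{equation}
In particular, if $\phi_n,\phi\in\cU$ are linear and $\sup_{t\le T}\lVert\phi_n(t)-\phi(t)\rVert_{\cL(V)}\to0$ almost surely, then $J(\phi_n)\to J(\phi)$.
\end{Theorem}

The proof rests on the following maximal inequality.

\begin{Lemma}\label{max}
Let $X\ge0$ be an It\^o process with $\D X\le a\,(X+\xi)$, where $a\ge0$ is a continuous adapted process and $\xi\ge0$ is a random variable. Then, for $\lambda>0$,
\[
\Pb\Big(\sup_{t\le T}e^{-\int_0^ta\,ds}X(t)>\lambda\Big)\le\frac{\E[X(0)+\xi]}{\lambda}.
\]
\end{Lemma}

\begin{proof}
The drift of $\tilde X(t)=e^{-\int_0^ta\,ds}X(t)$ is at most $\xi\,a(t)e^{-\int_0^ta\,ds}$, whose time integral is at most $\xi$. Hence $0\le\tilde X(t)\le X(0)+\xi+M(t)$, where $M$ is the local martingale part of $\tilde X$. Let $\tau=T\wedge\inf\{t:\tilde X(t)\ge\lambda\}$ and let $(\tau_k)$ localize $M$. Then $\E\tilde X(\tau\wedge\tau_k)\le\E[X(0)+\xi]$, and by Fatou's lemma $\E\tilde X(\tau)$ obeys the same bound. Finally, $\tilde X(\tau)\ge\lambda$ on the event in question.
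\end{proof}

Its first application bounds a single solution. With $\kappa=1+c_0/(4\nu)$, define
\[
F(x)=\log\big(1+\nV{x}^2\big)+\kappa\big(1+\nH{x}^2\big)^2 .
\]
Note that $F\ge1$ and $\E F(u_0)<\infty$.

\begin{Lemma}\label{tail}
For all $\phi\in\cU$ and $\lambda>0$, we have $\Pb\big(\sup_{t\le T}F(u_\phi(t))>\lambda\big)\le C/\lambda$.
\end{Lemma}

\begin{proof}
Write $u=u_\phi$, $h=1+\nH{u}^2$ and $q=1+\nV{u}^2$. We use \eqref{ito}, the growth bounds in \eqref{noise} and \eqref{control}, the identity $\langle B(u,u),u\rangle=0$, and \eqref{B1}. They give $d[h]\le Ch^2\,dt$ and
\[
\D h\le-2\nu\nV{u}^2+Ch,\qquad
\D q\le-\nu\nH{Au}^2+c_0\nH{u}^2\nV{u}^4+Cq.
\]
The It\^o correction for the logarithm is nonpositive, so
\[
\D(h^2)\le-4\nu h\nV{u}^2+Ch^2,\qquad
\D\log q\le\frac{\D q}{q}\le-\nu\frac{\nH{Au}^2}{q}+c_0h\nV{u}^2+C.
\]
Now $F(u)=\log q+\kappa h^2$ and $4\nu\kappa\ge c_0$. The terms containing $h\nV{u}^2$ therefore have a nonpositive sum, and
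\begin{equation}\label{lyap}
\D F(u)+\nu\frac{\nH{Au}^2}{q}\le CF(u).
\end{equation}
Lemma~\ref{max} with $a=C$ and $\xi=0$ bounds the probability by $e^{CT}\,\E F(u_0)/\lambda$.
\end{proof}

Its second application compares two solutions.

\begin{Lemma}\label{stab}
For $\phi,\psi\in\cU$ there is a random variable $Z\ge0$ with $\E Z\le2d(\phi,\psi)$ and
\[
\sup_{t\le T}\nV{u_\phi-u_\psi}\le Z\exp\Big(C\int_0^T\big(1+\nV{u_\phi}^4+\nV{u_\psi}^4\big)\,dt\Big).
\]
\end{Lemma}

\begin{proof}
Write $u=u_\phi$, $v=u_\psi$, $w=u-v$ and $\rho=\rho(\phi,\psi)$. By \eqref{control} and \eqref{dist},
\begin{equation}\label{force}
\nV{\phi(t,u)-\psi(t,v)}\le K\nV{w}+\rho\,(1+\nV{v}).
\end{equation}
Apply \eqref{ito} to $w$ and use \eqref{B2}, \eqref{noise} and \eqref{force}:
\begin{align*}
\D\nV{w}^2&\le\big(c_0\nV{u}^4+c_0\nV{v}^4+2K+K^2\big)\nV{w}^2+2\rho\,(1+\nV{v})\nV{w}\\
&\le a\,\big(\nV{w}^2+\rho^2\big),\qquad\text{where }a=C\big(1+\nV{u}^4+\nV{v}^4\big).
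\end{align*}
Set $Z=\sup_{t\le T}e^{-\frac12\int_0^ta\,ds}\nV{w(t)}$, so that the pathwise bound holds. Since $w(0)=0$, Lemma~\ref{max} with $\xi=\rho^2$ gives $\Pb(Z>s)\le\min\{1,d(\phi,\psi)^2/s^2\}$. Integrating over $s>0$ yields $\E Z\le2d(\phi,\psi)$.
\end{proof}

It remains to split the expectation according to the size of the two solutions.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $N=\sup_{t\le T}\max\{F(u_\phi(t)),F(u_\psi(t))\}$. Then $N\ge1$, and $1+\nV{u_\phi}^2$ and $1+\nV{u_\psi}^2$ are at most $e^N$ on $[0,T]$. By \eqref{lip} and \eqref{control} we have $S_\phi,S_\psi\le Ce^N$, so
\begin{equation}\label{large}
\varphi(S_\phi)+\varphi(S_\psi)\le CN^{1-\epsilon}.
\end{equation}
The function $\log(1+x)$ is $1$-Lipschitz on $[0,\infty)$ and $x^{1-\epsilon}$ is subadditive. Together with \eqref{lip}, \eqref{force} and Lemma~\ref{stab}, this gives
\begin{equation}\label{small}
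|\varphi(S_\phi)-\varphi(S_\psi)|\le|S_\phi-S_\psi|^{1-\epsilon}\le\Big(\big(Z+\rho(\phi,\psi)\big)\exp(Ce^{2N})\Big)^{1-\epsilon}.
\end{equation}
By Lemma~\ref{tail}, for every $\lambda>0$,
\begin{equation}\label{dyadic}
\E\big[N^{1-\epsilon};\,N>\lambda\big]\le\sum_{k\ge0}(2^{k+1}\lambda)^{1-\epsilon}\,\frac{C}{2^k\lambda}\le C\lambda^{-\epsilon}.
\end{equation}
In view of \eqref{large}, $J$ is finite. Now let $d(\phi,\psi)\le\delta$, so that $\E[Z+\rho(\phi,\psi)]\le3\delta$. On $\{N\le\lambda\}$ use \eqref{small} and Jensen's inequality, and on $\{N>\lambda\}$ use \eqref{large} and \eqref{dyadic}. The result is
\begin{equation}\label{split}
|J(\phi)-J(\psi)|\le\big(3\delta\exp(Ce^{2\lambda})\big)^{1-\epsilon}+C\lambda^{-\epsilon}.
\end{equation}
Put $\ell=\log(1/\delta)>1$ and choose $\lambda=\frac14\log\ell$. The first term becomes $(3e^{-\ell+C\sqrt\ell})^{1-\epsilon}\le C(\log\ell)^{-\epsilon}$, which proves \eqref{modulus}.

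In the last assertion, $\rho(\phi_n,\phi)\to0$ almost surely and $\rho(\phi_n,\phi)\le2K$. Hence $d(\phi_n,\phi)\to0$ by bounded convergence, and \eqref{modulus} applies.
\end{proof}

A continuous function on a compact set attains its minimum, so we recover the existence of optimal feedbacks.

\begin{Corollary}
Under the assumptions of Theorem~\ref{main}, let $\mathcal{K}\subset\cU$ be nonempty and compact for $d$. Then there is $\phi^*\in\mathcal{K}$ with $J(\phi^*)=\min_{\phi\in\mathcal{K}}J(\phi)$.
\end{Corollary}

\section{Appendix}

For a force that does not depend on $u$, existence and uniqueness are proved in \cite{GZ}. For feedback forces they follow from local existence and \eqref{lyap}, by Khasminskii's non-explosion argument \cite{Kh}.

\begin{Proposition}\label{exist}
Under the conditions of Section~2, each $\phi\in\cU$ has a unique solution in the sense of Definition~\ref{sol}.
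\end{Proposition}

\begin{proof}
Write $|x|_*=\nH{A^{3/4}x}$. We use the following case of \cite[Theorem~3.3]{AV}, for the triple $\dom(A)\subset V\subset H$. Let $f(t,x)\in H$ and $G(t,x)\in L_2(U,V)$ be progressively measurable and uniformly bounded at $x=0$, and suppose that for $x,y\in\dom(A)$
\[
\nH{f(t,x)-f(t,y)}+\lVert G(t,x)-G(t,y)\rVert_{L_2(U,V)}\le C(1+|x|_*+|y|_*)\,|x-y|_* .
\]
Then $du+\nu Au\,dt=f(t,u)\,dt+G(t,u)\,d\cW$, $u(0)=u_0$, has a unique maximal solution $(u,\sigma)$. There are stopping times $\sigma_k\uparrow\sigma$ such that $u$ is a strong solution on each $[0,\sigma_k]$, and almost surely on $\{\sigma<\infty\}$,
\begin{equation}\label{blow}
\sup_{t<\sigma}\nV{u}^2+\int_0^\sigma\nH{Au}^2\,dt=\infty.
\end{equation}

Extend $\phi$ and $g$ to $t>T$ by their values at $T$, and take $f(t,x)=\phi(t,x)-B(x,x)$ and $G=g$. The hypothesis holds because $\dom(A^{3/4})\subset H^{3/2}\subset L^\infty$ gives $\nH{B(x,y)}\le C|x|_*|y|_*$.

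The computation leading to \eqref{lyap} is valid up to each $\sigma_k$. Hence
\[
X(t)=F(u(t))+\nu\int_0^t\frac{\nH{Au}^2}{1+\nV{u}^2}\,ds,
\]
stopped at $\sigma_k$, satisfies $\D X\le CX$. Lemma~\ref{max} gives $\Pb(\sup_{t\le T\wedge\sigma_k}X>\lambda)\le C/\lambda$ for every $k$, so $X$ is almost surely bounded on $[0,T\wedge\sigma)$. This bounds first $\nV{u}$ and then $\int\nH{Au}^2\,dt$ on that interval. By \eqref{blow}, $\sigma>T$ almost surely.
\end{proof}

Applying Lemma~\ref{max} to $F^2$ in place of $F$ reaches the endpoint $\epsilon=0$, though without the rate \eqref{modulus}.

\begin{Proposition}
Assume the conditions of Section~2 and \eqref{lip}, with $L_0<\infty$, and let $\varphi(x)=\log(1+x)$. Then $J$ is finite and uniformly continuous on $(\cU,d)$.
\end{Proposition}

\begin{proof}
In the notation of Lemma~\ref{tail}, we have $d[h]\le Ch^2\,dt$ and $d[q]\le Cq^2\,dt$, whence $d[F(u)]\le CF(u)^2\,dt$. With \eqref{lyap} this gives $\D(F(u)^2)\le CF(u)^2$. Fix $s>0$, apply Lemma~\ref{max} to $\mathbf{1}_{\{F(u_0)\le s\}}F(u)^2$ for $u=u_\phi$ and $u=u_\psi$, and add $\Pb(F(u_0)>s)$. With $N$ as in the proof of Theorem~\ref{main}, we obtain
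\[
\Pb(N>s)\le Cm(s),\qquad m(s)=\E\min\{1,F(u_0)^2/s^2\}.
\]
Here $\int_0^\infty m\,ds=2\,\E F(u_0)<\infty$, so $\E N<\infty$, and
\[
\E[N;\,N>\lambda]\le2\,\E(N-\lambda/2)^+\le C\int_{\lambda/2}^\infty m\,ds.
\]
The bounds \eqref{large} and \eqref{small} hold for $\epsilon=0$. Thus $J$ is finite, and the splitting that gave \eqref{split} now gives
\[
|J(\phi)-J(\psi)|\le3\,d(\phi,\psi)\exp(Ce^{2\lambda})+C\int_{\lambda/2}^\infty m\,ds.
\]
Choose first $\lambda$ large and then $d(\phi,\psi)$ small.
\end{proof}

\end{document}
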